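# THE PRICE OF MEASUREMENT ERROR FOR DISCONTINUITY POINT ESTIMATION IN GENERALIZED LINEAR MODELS WITH KNOWN DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The regression function of a generalized linear model is assumed to be Lipschitz apart from one jump, whose size is bounded below. The covariate is observed with additive error, and the design and error densities are known. Let $R_n$ be the minimax risk for the location of the jump. Suppose that the error density is positive with regular tails, and that its characteristic function decays like $|t|^{-\beta}$, $\beta>1$. Then $R_n$ is never $O(n^{-1/2})$, and it is $n^{-1/2+o(1)}$ exactly when the response takes infinitely many values. For families with a quadratic variance function, the order of $\log(\sqrt n R_n)$ is decided by the sign of the quadratic coefficient. With $\rho=\beta/(\beta-1)$, it is of order $\log\log n$ for gamma and negative binomial responses, asymptotic to $(\log\log n)(\log\log\log n)/\log\rho$ for normal and Poisson responses, and of order $\rho^{-N/2}\log n$ for binomial responses with $N$ trials. Under normal measurement error, $\log(1/R_n)$ is of order $\log n/\log\log n$ for normal and Poisson responses.

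*AMS subject classifications.* Primary 62G08, 62J12; Secondary 62C20, 62G20.

*Keywords.* Abel–Goncharov interpolation, deconvolution, errors in variables, minimax rate, variance function.

## 1. INTRODUCTION

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $f$ on $[0,1]$. Given $X=x$, the response has density $p_{m(x)}$ with respect to a measure $\nu$, where

$$p_\mu(y)=\exp\{y\theta(\mu)-b(\theta(\mu))\} \tag{1.1}$$

is a nondegenerate exponential family with mean $\mu$ and variance $v(\mu)$. The regression function $m$ is Lipschitz except for a jump at an unknown point $\tau$.

Huh (2004) estimated $\tau$ in this model by one-sided kernel fits, following Müller (1992) and Loader (1996). He pointed out a feature that ordinary regression lacks: the variance is tied to the mean, and so shares its discontinuity point. The same is true of the higher conditional moments. When $X$ is observed, this does not affect the rate, which is $n^{-1}$ with or without it. The present paper determines what the higher moments are worth when only

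$$(W_i,Y_i),\qquad W_i=X_i+U_i,$$

is observed, the $U_i$ being measurement errors.

Kang *et al.* (2015) studied jump detection for (1.1) under a measurement error of unspecified distribution whose scale shrinks with $n$. For a fixed error with characteristic function of order $|t|^{-\beta}$, $\beta>1/2$, the benchmark is the rate $n^{-2/(2\beta+3)}$. Neumann (1997) proved that it is optimal for a jump of a piecewise Lipschitz density, and Goldenshluger *et al.* (2006) did so in the white noise convolution model. The latter authors obtained nearly parametric rates when the function is analytic apart from the jump, and Boysen and Munk (2008) obtained $n^{-1/2}$ for step functions. For the regression function itself, the rates deteriorate with $\beta$ and are logarithmic under normal error (Fan and Truong, 1993).

It is shown here that, when $f$ is known, the response family can take the place of analyticity. The idea is to find a function $T(x,\mu)$ that is nearly $0$ along the left branch of the graph of $m$ and nearly $1$ along the right branch. Then $\int T(x,m(x))f(x)dx$ is nearly $P(X\ge\tau)$. This integral has an unbiased estimator if $T$ is smooth in $x$ and polynomial in $\mu$.

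The difficulty is that $T$ must be smooth while the graph is rough. It turns out that each further order of contact in $\mu$ allows $T$ to follow the graph at scale $h^\rho$ instead of $h$, where $\rho=\beta/(\beta-1)$, at almost no cost in smoothness. Hence about $\log\log n/\log\rho$ orders suffice. A lacunary regression function shows that this many are also necessary. The minimax risk is then governed by the cost of estimating polynomials of the corresponding degree, which depends on the variance function.

Several tools are borrowed. Deconvolution kernels are taken from Stefanski and Carroll (1990), unbiased estimators of polynomials from Morris (1982, 1983), and Abel–Goncharov interpolation is classical (Davis, 1963). The pairing of polynomial approximation with moment matching appears in Lepski *et al.* (1999), and the duality argument below is in the spirit of Donoho and Liu (1991). The rate found under normal error corresponds to the sample complexity obtained by Aragam and Tai (2023) for univariate mixtures of two separated nonparametric components. The curve used for that lower bound was suggested by the non-pluripolar curve of Diederich and Fornæss (1982).

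Section 2 gives the assumptions and the estimator. The results are stated in Section 3, illustrated in Section 4 and proved in Section 5.

## 2. MODEL AND ESTIMATION

Fix a compact interval $M$ in the interior of the mean space, a constant $L>0$, and a positive $\Lambda$ smaller than the length of $M$.

(A1) The function $m:[0,1]\to M$ is $L$-Lipschitz on $[0,\tau)$ and on $[\tau,1]$ for some $\tau\in[1/4,3/4]$, and $|m(\tau)-m(\tau-)|\ge\Lambda$.

(A2) For a given $c_f\in(0,1)$, $c_f\le f\le 1/c_f$ on $[0,1]$.

Since $\theta$ is bi-Lipschitz on $M$, (A1) could equally be stated for the canonical predictor. The error $U$ is independent of $(X,Y)$ and has a known density $g$, with Fourier transform $\hat g$.

(A3) For some $\beta>1$, $|\hat g(t)|(1+|t|)^\beta$ is bounded away from $0$ and $\infty$.

(A4) The density $g$ is positive. On $|u|\ge1$ it has $\lceil\beta\rceil$ continuous derivatives, each bounded in absolute value by a multiple of $g$.

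Under (A3), $g$ is taken to be continuous. Both assumptions hold when $\hat g(t)=(1+t^2)^{-\beta/2}$. Assumption (A4) is used only for lower bounds. The sharpest results concern the following families.

(A5) The variance function is $v(\mu)=v_0+v_1\mu+v_2\mu^2$.

Up to affine transformations, these are the gamma, negative binomial and generalized hyperbolic secant families ($v_2>0$), the normal and Poisson families ($v_2=0$), and the binomial family with $N$ trials ($v_2=-1/N$). See Morris (1982).

Throughout, $c$ and $C$ are positive constants that depend only on the family and on the quantities in the assumptions. Write $\|\varphi\|_\beta^2=\int(1+t^2)^\beta|\hat\varphi(t)|^2dt$ for the norm of the Sobolev space $H^\beta$. Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$.

For $\varphi\in H^\beta$, let $\varphi^\flat$ have Fourier transform $\hat\varphi(t)/\hat g(-t)$. Then $E\varphi^\flat(x+U)=\varphi(x)$. Since $W$ has a bounded density, $E\varphi^\flat(W)^2\le C\|\varphi\|_\beta^2$.

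Under (A5), every polynomial $P(\mu)$ of degree at most $d$, with $d\le N$ in the binomial case, has an unbiased polynomial estimator $P^*(Y)$. It satisfies

$$E_\mu P^*(Y)^2=\sum_{j=0}^d\frac{P^{(j)}(\mu)^2\,v(\mu)^j}{j!\prod_{i=0}^{j-1}(1+iv_2)}$$

(Morris, 1982, 1983). Let $u_j(Y)$ be this estimator of $\mu^j$, and put $\sigma_d^2=\max_{j\le d}\sup_{\mu\in M}E_\mu u_j(Y)^2$. It follows that

$$\sigma_d\le C^d\quad(v_2>0),\qquad \sigma_d\le C^d\sqrt{d!}\quad(v_2=0). \tag{2.1}$$

For $T(x,\mu)=\sum_{j\le d}T_j(x)\mu^j$, define $T^\flat(w,y)=\sum_jT_j^\flat(w)u_j(y)$. Conditioning on $X$ gives

$$ET^\flat(W,Y)=\int T(x,m(x))f(x)dx,\qquad \{ET^\flat(W,Y)^2\}^{1/2}\le C\sigma_d\sum_j\|T_j\|_\beta. \tag{2.2}$$

The estimator has two stages. The first uses half of the sample and is a deconvolved version of the one-sided kernel method. Let $\gamma=1/(4\beta+9)$ and $\varepsilon=1/\lfloor n^\gamma\rfloor$. For a smooth probability density $K$ supported in $(0,1)$, put $K_l(x)=\varepsilon^{-1}K(x/\varepsilon-l)$ and

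$$\hat m_l=\frac{\sum_iK_l^\flat(W_i)Y_i}{\sum_iK_l^\flat(W_i)},\qquad 0\le l<1/\varepsilon .$$

Let $\tilde l$ be the smallest maximizer of $|\hat m_{l+1}-\hat m_{l-1}|$, and put $\tilde\tau=\tilde l\varepsilon$. Let $a_-$ and $a_+$ interpolate linearly the points $(l\varepsilon,\hat m_l)$ with $l\le\tilde l-2$ and $l\ge\tilde l+2$, respectively. Extend both continuously to the real line by constants.

The second stage depends on an integer $k$ and a bandwidth $h$. Put

$$\rho=\frac{\beta}{\beta-1},\qquad h_j=k^{-1}h^{\rho^{j-1}},\quad j=1,\dots,k .$$

Let $a_{\pm,\ell}$ be the convolution of $a_\pm$ with the $N(0,\ell^2)$ density, and let $z_j^\pm(x)=a_{\pm,h_j}(x)$. Put $e_-=0$ and $e_+=1$. For nodes $z=(z_j^\pm)$, let $P_z$ be the polynomial of degree less than $2k$ satisfying

$$(P_z-e_\pm)^{(k-j)}(z_j^\pm)=0,\qquad j=1,\dots,k. \tag{2.3}$$

Thus the highest derivatives vanish on the smoothest approximations of the two branches, and the lowest on the most accurate ones. With $\chi_h(x)=\chi((x-\tilde\tau)/h)$, define

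$$T(x,\mu)=\chi_h(x)P_{z(x)}(\mu)+\{1-\chi_h(x)\}\chi(x)1_{[x>\tilde\tau]}. \tag{2.4}$$

The estimator $\hat\alpha$ of $\alpha=P(X\ge\tau)$ is the average of $T^\flat(W_i,Y_i)$ over the other half of the sample, truncated to $[0,1]$. It is set to $0$ if some step is undefined. Finally,

$$\hat\tau=F^{-1}(1-\hat\alpha), \tag{2.5}$$

where $F$ is the distribution function of $X$. Only (2.5) requires knowledge of $f$.

## 3. ASYMPTOTIC PROPERTIES

Define the minimax risks

$$R_n=\inf_{\hat\tau}\sup_mE|\hat\tau-\tau|,\qquad R_n^*=\inf_{\hat\alpha}\sup_{m,f}E|\hat\alpha-\alpha| .$$

In $R_n$ the density $f$ is fixed and known, and $m$ ranges over (A1). In $R_n^*$ the density is unknown and ranges over (A2). By (2.5), $R_n\le R_n^*/c_f$. All upper bounds are proved for $R_n^*$ and all lower bounds for $R_n$. Hence **the three theorems also hold with $R_n^*$ in place of $R_n$.**

**THEOREM 3.1.** *Suppose that (A1)–(A5) hold, and let $n$ be sufficiently large.*

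*(i) If $v_2>0$, then $(\log n)^c\le\sqrt nR_n\le(\log n)^C$.*

*(ii) If $v_2=0$, then*

$$\log(\sqrt nR_n)=\frac{(\log\log n)(\log\log\log n)}{\log\rho}+O(\log\log n).$$

*(iii) If $v_2=-1/N$, then*

$$n^{c_1\rho^{-N/2}}\le\sqrt nR_n\le n^{c_2\rho^{-N/2}},$$

*where $c_1,c_2>0$ depend only on $\beta$.*

For $v_2\ge0$, therefore, the degree of ill-posedness does not enter the polynomial part of the rate. For binomial responses a power of $n$ is lost, but its exponent decreases geometrically in the number of trials. The leading constant is identified in (ii), whereas the exponents in (i) and (iii) are determined only up to constant factors.

The qualitative conclusions do not need a quadratic variance function.

**THEOREM 3.2.** *Suppose that (A1)–(A4) hold. For every family (1.1), $\sqrt nR_n\ge(\log n)^c$ for large $n$. Moreover, $R_n=n^{-1/2+o(1)}$ if and only if $\nu$ has infinite support.*

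Under normal error, the logarithmic rates usual in deconvolution persist for binary responses, but not for normal or Poisson responses.

**THEOREM 3.3.** *Suppose that (A1) and (A2) hold, that $U$ is centered normal with known positive variance, and that $n$ is sufficiently large. For normal or Poisson responses,*

$$\exp\Big(-\frac{C\log n}{\log\log n}\Big)\le R_n\le\exp\Big(-\frac{c\log n}{\log\log n}\Big).$$

*For Bernoulli responses, $R_n\ge(\log n)^{-6}$.*

When $f$ is unknown, these results concern $\alpha$ only. Recovering $\tau$ from $\alpha$ is then a quantile deconvolution problem (Dattner *et al.*, 2016), which is not treated here.

## 4. EXAMPLES

The two examples of Huh (2004) have a uniform design, with Bernoulli and Poisson responses. Suppose that a standard Laplace error is added to the covariate. Then $\beta=\rho=2$, $\varphi^\flat=\varphi-\varphi''$, and the bandwidths $h_j$ are proportional to $h,h^2,h^4,\dots$. The benchmark rate of Section 1 is $n^{-2/7}$.

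For Poisson responses, $u_j(y)=y(y-1)\cdots(y-j+1)$, and Theorem 3.1 gives

$$R_n=n^{-1/2}(\log n)^{\log_2\log\log n+O(1)}.$$

For Bernoulli responses only linear functions of $\mu$ have unbiased estimators, and a power of $n$ is necessarily lost. Two families that share the rate $n^{-1}$ when $X$ is observed thus behave quite differently under measurement error. These statements are asymptotic, and no claim is made about performance in moderate samples.

## 5. PROOFS

Lemmas 5.1–5.3 concern the upper bounds and Lemmas 5.4–5.7 the lower bounds. The sample size is assumed large throughout.

**LEMMA 5.1.** *Suppose that (A1)–(A3) hold. With probability at least $1-C/n$, the functions $a_\pm$ are $(2L+2)$-Lipschitz, $|\tilde\tau-\tau|\le2\varepsilon$, $|a_+(\tilde\tau)-a_-(\tilde\tau)|\ge\Lambda/2$, and*

$$|m-a_-|\le C\varepsilon\ \text{ on }[0,\tau),\qquad |m-a_+|\le C\varepsilon\ \text{ on }[\tau,1].$$

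PROOF. The ratio $m_l=\int K_lmf/\int K_lf$ is a weighted average of $m$ over the cell $[l\varepsilon,(l+1)\varepsilon)$, and its denominator is at least $c_f$. Fourier inversion gives $\sup|K_l^\flat|\le C\varepsilon^{-\beta-1}$. The two sample means in $\hat m_l$ therefore have fourth central moments at most $Cn^{-2}\varepsilon^{-4\beta-4}$. Markov's inequality and a union bound yield

$$P\big(\max_l|\hat m_l-m_l|>\varepsilon\big)\le Cn^{-2}\varepsilon^{-4\beta-9}\le C/n .$$

Work on the complementary event, and let cell $l_0$ contain $\tau$. The difference $|\hat m_{l+1}-\hat m_{l-1}|$ is at least $\Lambda-C\varepsilon$ for $l=l_0$, and at most $C\varepsilon$ for $|l-l_0|\ge2$. Hence $|\tilde l-l_0|\le1$. Each of $a_\pm$ is then built from cells on one side of $\tau$, and the assertions follow from (A1). □

For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients.

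**LEMMA 5.2.** *Let $\mu_\pm$ be real points within distance $1$ of $M$, with $|\mu_+-\mu_-|\ge\Lambda/2$. There is a constant $A>1$ with the following property. Call complex nodes admissible if $|z_j^\pm-\mu_\pm|<A^{-k}$ for all $j$. For admissible $z$, (2.3) has a unique solution, which is holomorphic in $z$ and satisfies $|P_z|_1\le C^k$. Further, let $1\ge d_1\ge\dots\ge d_k$.*

*(a) If $|\mu-z_i^\pm|\le d_i$ for all $i\le j$ and one choice of sign, then*

$$\frac{|(P_z-e_\pm)^{(k-j)}(\mu)|}{(k-j)!}\le C^k\prod_{i\le j}(kd_i).$$

*(b) Let $\bar z$ also be admissible. If $\bar z_j^\pm=z_j^\pm$ for $j<J$, and $|\bar z_j^\pm-z_i^\pm|\le d_i$ whenever $i\le j$, then*

$$|P_z-P_{\bar z}|_1\le C^k\max_{J\le j\le k}\prod_{i\le j}(kd_i).$$

PROOF. Let $\mathcal L_z$ send a polynomial $P$ of degree less than $2k$ to the $2k$ numbers $P^{(k-j)}(z_j^\pm)/(k-j)!$, with the maximum norm. Suppose first that $z_j^\pm=\mu_\pm$ for all $j$. Then

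$$P(\mu)=(\mu-\mu_-)^kq_+(\mu)+(\mu-\mu_+)^kq_-(\mu),$$

where $q_\pm$ is the Taylor polynomial of degree $k-1$ of $P(\mu)(\mu-\mu_\mp)^{-k}$ at $\mu_\pm$. The first $k$ Taylor coefficients of $(\mu-\mu_\mp)^{-k}$ at $\mu_\pm$ are bounded by $C^k$. Hence $\|\mathcal L_z^{-1}\|\le C^k$.

Moving the nodes by at most $A^{-k}$ changes $\mathcal L_z$ by at most $C^kA^{-k}$ in norm. For large $A$, a Neumann series gives $\|\mathcal L_z^{-1}\|\le C^k$ for all admissible $z$. This proves the first assertions.

For (a), let $D_i$ be the closed disc with center $\mu$ and radius $d_i$. These discs decrease, and $(P_z-e_\pm)^{(k-i)}$ has a zero in $D_i$. Therefore

$$\sup_{D_i}|(P_z-e_\pm)^{(k-i)}|\le2d_i\sup_{D_i}|P_z^{(k-i+1)}| .$$

Iterate, starting from $\sup_{D_1}|P_z^{(k)}|\le C^kk!$, and use $k!/(k-j)!\le k^j$.

For (b), the entries of $\mathcal L_{\bar z}(P_z-P_{\bar z})$ are $(P_z-e_\pm)^{(k-j)}(\bar z_j^\pm)/(k-j)!$. They vanish for $j<J$, and (a) bounds the others. □

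**LEMMA 5.3.** *Suppose that (A1)–(A3) and (A5) hold, and let $k\ge k_0=\lceil1/\gamma\rceil$, with $2k-1\le N$ in the binomial case. There is a constant $A_1\ge e$ such that, if*

$$2\varepsilon\le h\le A_1^{-k}\quad\text{and}\quad h^{\rho^{k-k_0}}\le\varepsilon,$$

*then $E|\hat\alpha-\alpha|\le C^k\sigma_{2k-1}h^{-\beta}n^{-1/2}$.*

PROOF. Condition on the first half of the sample and assume the event of Lemma 5.1. Its complement contributes at most $C/n$. The functions $a_{\pm,\ell}$ are entire. For real $x$ and complex $\zeta$ with $|\zeta-x|\le\ell$,

$$|a_{\pm,\ell}(\zeta)-a_\pm(x)|=\Big|\int\phi\Big(t-\frac{\zeta-x}{\ell}\Big)\{a_\pm(x+\ell t)-a_\pm(x)\}dt\Big|\le C\ell, \tag{5.1}$$

where $\phi$ is the standard normal density. For $x$ in the window $|x-\tilde\tau|\le2h$, all nodes below are thus within $Ch$ of $\mu_\pm=a_\pm(\tilde\tau)$. If $A_1$ is large, they are admissible and all the $d_i$ below are at most $1$. Note also that $kh\le1$.

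Consider the bias first. For $x$ in the window, take the sign of the side of $\tau$ on which $x$ lies. Then $|m(x)-z_j^\pm(x)|\le C(\varepsilon+h_j)$, and $h_j\le\varepsilon$ for the last $k_0$ indices. Lemma 5.2(a) with $j=k$ gives

$$|P_{z(x)}(m(x))-1_{[x\ge\tau]}|\le C^k(k\varepsilon)^{k_0}\le C^k/n .$$

Wherever $\chi_h(x)<1$, one has $1_{[x>\tilde\tau]}=1_{[x\ge\tau]}$. By (2.2), the bias before truncation is at most $C^k/n$.

It remains to show that $\sum_j\|T_j\|_\beta\le C^kh^{-\beta}$. The second term of (2.4) has norm at most $Ch^{-\beta}$. For the first term, let $0<\ell\le h$, and let $S_\ell(\zeta)$ be the solution of (2.3) with nodes $a_{\pm,\max(h_j,\ell)}(\zeta)$. It is holomorphic on the complex $\ell$-neighborhood of the window, and

$$P_{z(x)}=S_h(x)+\sum_{\ell=h/2,\,h/4,\dots}\{S_\ell(x)-S_{2\ell}(x)\}. \tag{5.2}$$

The terms with $2\ell\le h_k$ vanish. For any other term, let $J$ be the first index with $h_J<2\ell$. By (5.1), Lemma 5.2(b) applies on the $\ell$-neighborhood with $d_i=C\max(h_i,\ell)$. Since $1/(\rho-1)=\beta-1$, the bandwidths satisfy

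$$\prod_{i<J}(kh_i)=(kh_J/h)^{\beta-1}.$$

Consequently $|S_\ell-S_{2\ell}|_1\le C^k(h_J/h)^{\beta-1}\ell$ on that neighborhood.

Suppose a function is holomorphic and bounded by $B$ on the $\ell$-neighborhood. By Cauchy's estimates, its product with $\chi_h$ has $p$th derivative at most $CB\ell^{-p}$ for $p\le\lceil\beta\rceil$. By interpolation, the product has $H^\beta$ norm at most $CB\ell^{-\beta}$.

Hence $S_h$ contributes at most $C^kh^{-\beta}$, and the term of (5.2) with index $\ell$ at most $C^kh^{1-\beta}(h_J/\ell)^{\beta-1}$. For each of the $k$ values of $J$, the sum of $(h_J/\ell)^{\beta-1}$ over $\ell>h_J/2$ is a geometric series bounded by $C$. The result follows from (2.2). □

For the lower bounds, fix interior points $\mu_-<\mu_+$ of $M$ with $\mu_+-\mu_-\ge\Lambda$, and put

$$m_{\delta,s}(x)=\mu_-+(\mu_+-\mu_-)1_{[x\ge1/2+\delta]}+s(x).$$

This satisfies (A1) if $0\le\delta\le1/4$ and $s$ is $L$-Lipschitz and uniformly small. Let $\mathbb P_{\delta,s}$ be the corresponding law of $(W,Y)$. For a function $\psi(w,y)$, define

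$$T_\psi(x,\mu)=\iint\psi(w,y)g(w-x)p_\mu(y)\,d\nu(y)\,dw,$$

so that

$$E_{\delta,s}\psi=\int T_\psi(x,m_{\delta,s}(x))f(x)dx. \tag{5.3}$$

The two-point bound (Tsybakov, 2009, Theorem 2.2) will be used in the following form. Suppose that $m_{0,s}$ and $m_{\delta,\bar s}$ satisfy (A1). If $\chi^2(\mathbb P_{\delta,\bar s},\mathbb P_{0,s})\le1/n$, or if the total variation distance is at most $1/(2n)$, then $R_n\ge c\delta$.

**LEMMA 5.4.** *Suppose that (A2)–(A4) hold. There is $z_0>0$ such that the following is true whenever $\sup|s|\le z_0$ and $E_{0,s}\psi^2\le1$. The map $\mu\mapsto\chi T_\psi(\cdot,\mu)$ is holomorphic from*

$$\Omega=\{\mu\in\mathbb C:\operatorname{dist}(\mu,[\mu_-,\mu_+])<3z_0\}$$

*into $H^\beta$, with norm at most $C$. If (A5) holds with $v_2=0$, the map is entire, with norm at most $C\exp(C|\mu|^2)$.*

PROOF. By (A4), $g(w-x)/g(w)$ is bounded away from $0$ and $\infty$ for $|x|\le2$. The density of $\mathbb P_{0,s}$ is therefore at least $cg(w)\bar p(y)$, where $\bar p=\int_0^1p_{m_{0,s}(x)}dx$. Put

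$$\psi_\mu(w)=\int\psi(w,y)p_\mu(y)d\nu(y),\qquad B(\mu)^2=\int|p_\mu|^2/\bar p\;d\nu .$$

The Cauchy–Schwarz inequality gives $\int|\psi_\mu|^2g\le CB(\mu)^2$.

Split the integral $T_\psi(x,\mu)=\int g(w-x)\psi_\mu(w)dw$ at $|w|=3$. On $|w|\le3$, the function $\psi_\mu$ has $L^2$ norm at most $CB(\mu)$. By (A3), this part has $H^\beta$ norm at most $CB(\mu)$. By (A4), the other part and its first $\lceil\beta\rceil$ derivatives are bounded on $|x|\le2$ by $C\int|\psi_\mu|g\le CB(\mu)$. Thus

$$\|\chi T_\psi(\cdot,\mu)\|_\beta\le CB(\mu).$$

The argument exhibits $\chi T_\psi(\cdot,\mu)$ as a bounded linear image of $p_\mu/\bar p\in L^2(\bar p\,d\nu)$. It is therefore holomorphic wherever $p_\mu(y)$ is holomorphic in $\mu$ and $B$ is locally bounded.

Let $\bar\theta_\pm$ be the averages of $\theta(m_{0,s})$ over the two halves of $[0,1]$. Jensen's inequality gives

$$\bar p(y)\ge c(e^{y\bar\theta_-}+e^{y\bar\theta_+})\ge ce^{y\theta'}\qquad\text{for all }\theta'\in[\bar\theta_-,\bar\theta_+].$$

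For small $z_0$, both $\theta(\mu)$ and $b(\theta(\mu))$ extend holomorphically and boundedly to $\Omega$. Take $\theta'$ nearest to $\operatorname{Re}\theta(\mu)$. Then $2\operatorname{Re}\theta(\mu)-\theta'$ is within $Cz_0$ of $[\theta(\mu_-),\theta(\mu_+)]$, so that $B\le C$ on $\Omega$.

For the normal and Poisson families, $p_\mu(y)$ is entire in $\mu$. Direct calculation gives

$$\int|p_\mu|^2/p_{\mu'}\,d\nu=\exp\{|\mu-\mu'|^2/v(\mu')\},\qquad\mu\in\mathbb C,\ \mu'\in M, \tag{5.4}$$

which proves the last assertion. □

The next lemma says that a smooth function which is small on an oscillating graph also has a small vertical derivative there. Write $\|\cdot\|_I$ for the norm of $L^2(I)$.

**LEMMA 5.5.** *There are constants $\epsilon_0$ and $C$, depending only on $\beta$ and $z_0$, with the following property. Let $G(x,z)=\sum_{l\ge0}G_l(x)z^l$, where $\|G_l\|_\beta\le Dz_0^{-l}$. Let $s$ be $1$-Lipschitz on an interval $I$ of length $1/2$, with $|s|\le z_0/2$. Let $0<\ell\le1/2$ and $0<\lambda\le1$. Suppose that, on every subinterval of length $\ell$,*

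$$s(x)-\lambda\ell\sin\{(x-1/2)/\ell\}$$

*is within $\epsilon_0\lambda\ell$ of an affine function. Then*

$$\|\partial_zG(\cdot,s)\|_I\le C\lambda^{-1}\big\{\ell^{-1}\|G(\cdot,s)\|_I+D\ell^{\beta-1}\big\}.$$

PROOF. Let $r=\lceil\beta\rceil$. First, for a polynomial $P(x,z)$ of total degree less than $r$ and $J=[x_0,x_0+\ell]\subset I$,

$$\|\partial_zP(\cdot,s)\|_J\le C(\lambda\ell)^{-1}\|P(\cdot,s)\|_J. \tag{5.5}$$

To see this, substitute $x=x_0+\ell t$ and $z=a(x)+\lambda\ell y$, where $a$ is the affine function of the hypothesis. Then $P$ becomes a polynomial $\tilde P(t,y)$ of degree less than $r$. The graph becomes a curve $y(t)$ within $\epsilon_0$ of $\sin(t+t_0)$, for some $t_0\in[0,2\pi]$.

The sine is not algebraic, so compactness gives $\|\tilde P(t,\sin(t+t_0))\|_{[0,1]}\ge c|\tilde P|_1$ uniformly in $t_0$. Replacing the sine by $y(t)$ changes the left side by at most $C\epsilon_0|\tilde P|_1$. Since $\partial_zP=(\lambda\ell)^{-1}\partial_y\tilde P$, (5.5) follows for small $\epsilon_0$.

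Let $\bar G_l$ be the part of $G_l$ with frequencies in $[-1/\ell,1/\ell]$, and let $\bar G=\sum\bar G_lz^l$. Then $\|G_l-\bar G_l\|_{\mathbb R}\le CD\ell^\beta z_0^{-l}$. Along the graph, both $G-\bar G$ and its $z$-derivative thus have norm at most $CD\ell^\beta$. It suffices to treat $\bar G$. For $p\le r$,

$$\|\bar G_l^{(p)}\|_{\mathbb R}+\ell\|\bar G_l^{(p+1)}\|_{\mathbb R}\le CD\ell^{\beta-r}z_0^{-l}.$$

Cover $I$ by subintervals $J$ of length $\ell$ so that almost every point is covered at most twice. Let $E_J$ be the largest absolute value of the partial derivatives of $\bar G$ of order $r$ on $J\times[-z_0/2,z_0/2]$. The inequality $\ell\sup_J|\varphi|^2\le2\|\varphi\|_J^2+2\ell^2\|\varphi'\|_J^2$ and summation over $l$ give

$$\Big(\sum_J\ell E_J^2\Big)^{1/2}\le CD\ell^{\beta-r}.$$

Apply (5.5) to the Taylor polynomial of $\bar G$ of degree $r-1$ at a point of the graph over $J$. Along that graph the remainder is at most $CE_J\ell^r$, and its $z$-derivative is at most $CE_J\ell^{r-1}$. Hence

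$$\|\partial_z\bar G(\cdot,s)\|_J\le C(\lambda\ell)^{-1}\big\{\|\bar G(\cdot,s)\|_J+\ell^{r+1/2}E_J\big\}.$$

Squaring and summing over $J$ completes the proof. □

Given $k$ and $h$, define the lacunary function

$$s(x)=\lambda\sum_{j=1}^k\ell_j\sin\frac{x-1/2}{\ell_j},\qquad \ell_j=h^{\rho^{k-j}},\qquad\lambda=\frac{\min(L,1)}{2k}. \tag{5.6}$$

It satisfies $s(1/2)=0$, $|s|\le h$ and $|s'|\le\min(L,1)/2$. Let $\mathcal H$ be the set of functions $T_\psi(1/2,\cdot)$ with $E_{0,s}\psi^2\le1$.

**LEMMA 5.6.** *Suppose that (A1)–(A4) hold. There are constants $c_0$ and $C_0$ with the following property. Let*

$$kh^{\rho-1}\le c_0,\qquad h^{\rho^{k-1}}\ge n^{-1/(50\beta)},\qquad \xi=(C_0k)^{2k}h^{1/2}.$$

*Suppose that $\omega\ge n^{-1/10}$ and that, for every $H\in\mathcal H$,*

$$\max_{1\le j\le k,\ \pm}|H^{(j)}(\mu_\pm)|\le\xi\quad\text{implies}\quad|H(\mu_+)-H(\mu_-)|\le\omega. \tag{5.7}$$

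*Then $R_n\ge cn^{-1/2}/\omega$.*

PROOF. Let $I_-=[0,1/2]$ and $I_+=[1/2,1]$. On each $I_\pm$ separately, define $Q_j(x)=\partial_\mu^jT_\psi(x,\mu_\pm+s(x))$. Let $\mathcal U$ be the set of $1$-Lipschitz functions on $[0,1]$ that vanish at $1/2$. By Lemma 5.4,

$$S(\psi)=T_\psi(\tfrac12,\mu_+)-T_\psi(\tfrac12,\mu_-),\qquad S_u(\psi)=\int_0^1uQ_1f\,dx\quad(u\in\mathcal U)$$

are bounded linear functionals on $L^2(\mathbb P_{0,s})$. Put $\Gamma(\psi)=\sup_{u\in\mathcal U}S_u(\psi)\ge0$. The main step is to prove that

$$S(\psi)-n^{1/10}\Gamma(\psi)\le\omega\qquad\text{whenever }E_{0,s}\psi^2\le1. \tag{5.8}$$

Since $S(\psi)\le C$, it may be assumed that $\Gamma(\psi)\le Cn^{-1/10}$.

For $j\le k$, consider $G(x,z)=\chi(x)\partial_\mu^jT_\psi(x,\mu_\pm+z)$. By Lemma 5.4 and Cauchy's estimates, its Taylor coefficients in $z$ satisfy

$$\|G_l\|_\beta\le Cj!\,z_0^{-j-l}\le Dz_0^{-l},\qquad D=(Ck)^k.$$

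As $\beta>1$, termwise differentiation of $\sum G_ls^l$ gives $\|Q_j'\|_{I_\pm}\le CD$ and $\|Q_1'\|_{I_\pm}\le C$. In particular, $Q_1$ is Hölder continuous of order $1/2$ on each half.

For $x\in I_\pm$, take a subinterval of $I_\pm$ of length $a=n^{-1/25}$ containing $x$. The tent function with slopes $\pm1$ on this subinterval belongs to $\mathcal U$, and so does its negative. Hence

$$|Q_1(x)|\le C\{a^{-2}\Gamma(\psi)+a^{1/2}\}\le Cn^{-1/50}\le C\ell_1^\beta .$$

The ratio of consecutive scales in (5.6) is at most $h^{\rho-1}$. On an interval of length $\ell_j$, each finer term of (5.6) is therefore bounded by $\lambda\ell_jh^{\rho-1}$. Each coarser term is within the same distance of its tangent line. If $c_0$ is small, Lemma 5.5 applies at scale $\ell_j$ and gives

$$\|Q_{j+1}\|_{I_\pm}\le Ck\big\{\ell_j^{-1}\|Q_j\|_{I_\pm}+D\ell_j^{\beta-1}\big\}.$$

Since $\ell_j^{\beta-1}=\ell_{j+1}^\beta$, induction yields $\|Q_j\|_{I_\pm}\le(Ck)^jD\ell_j^\beta$ for $j\le k$. Also,

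$$\sup_{I_\pm}Q_j^2\le2\|Q_j\|_{I_\pm}^2+2\|Q_j\|_{I_\pm}\|Q_j'\|_{I_\pm}.$$

Thus $\sup|Q_j|\le\xi$ for a suitable $C_0$. Evaluating at $x=1/2$ and using (5.7) proves (5.8).

In a Hilbert space, the distance from $S$ to a convex set $\mathcal C$ equals $\sup_{\|\psi\|\le1}\{S(\psi)-\sup_{S'\in\mathcal C}S'(\psi)\}$. By (5.8), some $u\in\mathcal U$ therefore satisfies $\|S-n^{1/10}S_u\|\le2\omega$. For a small constant $c'$, put

$$\delta=c'n^{-1/2}/\omega\le n^{-2/5},\qquad\delta'=\int_{1/2}^{1/2+\delta}f,\qquad\bar s=s+\delta'n^{1/10}u .$$

Then $m_{\delta,\bar s}$ satisfies (A1).

Now use (5.3) with $E_{0,s}\psi^2\le1$. Replacing $s$ by $\bar s$ changes the expectation by $\delta'n^{1/10}S_u(\psi)+O(\delta^2n^{1/5})$. Moving the jump then changes it by $-\delta'S(\psi)+O(\delta^{3/2})$, because $T_\psi$ is Hölder continuous of order $1/2$ in $x$ and $|\bar s|\le L\delta$ on $[1/2,1/2+\delta]$. Hence

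$$|E_{\delta,\bar s}\psi-E_{0,s}\psi|\le2\delta'\omega+Cn^{-3/5}\le n^{-1/2}.$$

Taking the supremum over $\psi$ gives $\chi^2(\mathbb P_{\delta,\bar s},\mathbb P_{0,s})\le1/n$, and the two-point bound applies. □

For normal measurement error, moments will be matched exactly.

**LEMMA 5.7.** *Suppose that (A2) holds. For every $d\ge1$ there are functions $m_0=m_{0,s}$ and $m_1=m_{\delta,\bar s}$ satisfying (A1), with $\delta\ge C^{-d}$, such that*

$$\int x^im_0^jf\,dx=\int x^im_1^jf\,dx,\qquad 0\le i,j\le d .$$

PROOF. Choose $p$ with $2d<2^p\le4d$, and let

$$\mathcal A=\Big\{\sum_{i=1}^p\eta_i16^{-i}:\eta_i\in\{0,1\}\Big\}.$$

The points $x=a+a'/4$, with $a,a'\in\mathcal A$, lie in $J=[0,1/4]$ and have digits $0$ or $1$ in base $4$. If two of them first differ at digit $l$, their distance is at least $\frac23 4^{-l}$, while their values of $a$ differ by at most $\frac43 4^{-l}$.

For a small constant $\lambda>0$, set $s(a+a'/4)=\lambda a$, interpolate linearly, and extend by constants. Then $s$ is $L/2$-Lipschitz, and $m_0$ stays at a fixed positive distance from the endpoints of $M$. The graph of $m_0$ contains the image of $\mathcal A\times\mathcal A$ under a fixed invertible affine map.

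For $a\in\mathcal A$, exactly $2^{p-i}$ elements of $\mathcal A$ first differ from $a$ at digit $i$. Therefore

$$\prod_{a'\ne a}|a-a'|\ge\prod_{i=1}^p(16^{-i}/2)^{2^{p-i}}\ge C^{-d}.$$

Let $\mathcal P$ be the space of polynomials $P(x,\mu)$ of degree at most $d$ in each variable. Lagrange interpolation on $\mathcal A\times\mathcal A$ gives

$$\sup_{[0,1]\times M}(|P|+|\nabla P|)\le C^d\sup_{x\in J}|P(x,m_0(x))|,\qquad P\in\mathcal P .$$

In particular, $|P(x,m_0(x))|$ is at least half its maximum over $J$ on a subinterval of length $C^{-d}$.

Let $\kappa$ equal $1$ on $J$, vanish on $[1/2,1]$, and be linear in between. Equip $\mathcal P$ with the inner product

$$\langle P,P'\rangle=\int\kappa(x)P(x,m_0(x))P'(x,m_0(x))f(x)dx .$$

The preceding bounds show that $\sup_{[0,1]\times M}(|P|+|\nabla P|)\le D\|P\|$, where $D=C^d$. Put $u_P=\kappa P(\cdot,m_0)$. Its supremum and Lipschitz constant are at most $CD\|P\|$.

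With $\bar s=s+u_P$, the required moments agree if

$$\int_0^1\int_{m_0(x)}^{m_1(x)}P'(x,\mu)\,d\mu\,f(x)dx=0\qquad\text{for all }P'\in\mathcal P .$$

The left side equals $\langle P+\mathcal E(P)+V,P'\rangle$. Here $V$ represents the contribution of $[1/2,1/2+\delta)$. It does not depend on $P$, and $\|V\|\le CD\delta$. The term $\mathcal E(P)$ represents the Taylor remainder on $[0,1/2)$. It satisfies $\mathcal E(0)=0$ and, on the ball of radius $cD^{-3}$,

$$\|\mathcal E(P)-\mathcal E(\bar P)\|\le CD^3\max(\|P\|,\|\bar P\|)\,\|P-\bar P\| .$$

Take $c$ small, and then $\delta=c'D^{-4}$ with $c'$ small. The map $P\mapsto-V-\mathcal E(P)$ is then a contraction of that ball into itself. Its fixed point gives a function $m_1$ that satisfies (A1) and has the required moments. □

**PROOF OF THEOREM 3.1.** *Upper bounds.* If $v_2\ge0$, take $k=k_0+\lceil\log\log n/\log\rho\rceil$ and $h=A_1^{-k}$. Then $h\ge2\varepsilon$ and $h^{\rho^{k-k_0}}\le1/n$. By Lemma 5.3 and (2.1), $\sqrt nR_n^*\le C^k$ when $v_2>0$, and $\sqrt nR_n^*\le C^kk^k$ when $v_2=0$. These are the upper bounds in (i) and (ii).

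In the binomial case take $k=\lceil N/2\rceil$. If $k>k_0$, Lemma 5.3 with $h=\varepsilon^{\rho^{k_0-k}}$ gives $\sqrt nR_n^*=O(n^{\beta\gamma\rho^{k_0-k}})$. As $\beta\gamma<1$, the upper bound in (iii) holds with $c_2=\rho^{k_0}$. If $k\le k_0$, that bound is trivial.

*Lower bounds in (i) and (ii).* Let $k$ be the largest integer with $k^2\rho^{k-1}\le\log n/(50\beta)$, and let $h=e^{-k^2}$. Then

$$k=\frac{\log\log n}{\log\rho}+O(\log\log\log n). \tag{5.9}$$

The conditions on $k$ and $h$ in Lemma 5.6 hold, and $\xi\le e^{-k^2/3}$. Let $H\in\mathcal H$ satisfy the premise of (5.7).

For any family (1.1), $H$ is holomorphic and bounded by $C$ on $\Omega$. Its Taylor polynomial of degree $k$ at $\mu_-$ differs from $H(\mu_-)$ by at most $C\xi$ on $\Omega$. The remainder is bounded by $C$ and has a zero of order at least $k$ at $\mu_-$. Map $\Omega$ conformally onto the unit disc, sending $\mu_-$ to $0$. The Schwarz lemma then bounds the remainder at $\mu_+$ by $Ce^{-ck}$. Thus (5.7) holds with $\omega=Ce^{-ck}$, and

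$$\sqrt nR_n\ge(\log n)^c. \tag{5.10}$$

If $v_2=0$, then $H$ is entire and $|H(\mu)|\le C\exp(C|\mu|^2)$. Hence

$$\left|\frac1{2\pi i}\oint_{|\mu|=\sqrt k}\frac{H(\mu)-H(\mu_-)}{(\mu-\mu_-)^k(\mu-\mu_+)^k}\,d\mu\right|\le C^kk^{-k}.$$

By the residue theorem, the expression inside the absolute value equals

$$(-1)^{k-1}\binom{2k-2}{k-1}\frac{H(\mu_+)-H(\mu_-)}{(\mu_+-\mu_-)^{2k-1}}+O(C^k\xi).$$

So (5.7) holds with $\omega=C^kk^{-k}$, which exceeds $n^{-1/10}$. Lemma 5.6 gives $\log(\sqrt nR_n)\ge k\log k-Ck$, and (5.9) completes the proof of (ii).

*Lower bound in (iii).* Each $H\in\mathcal H$ is now a polynomial of degree at most $N$. With $k=\lceil N/2\rceil$, the $2k$ derivatives in (5.7) determine $H'$ linearly. Thus (5.7) holds with $\omega=Ch^{1/2}$, where $C\ge1$ may depend on $N$. Taking $h=n^{-\rho^{1-k}/(50\beta)}$ gives

$$\sqrt nR_n\ge cn^{\rho^{1-k}/(100\beta)}.$$

Since $1-k>-N/2$, one may take $c_1=1/(100\beta)$. □

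**PROOF OF THEOREM 3.2.** The first assertion is (5.10), whose proof did not use (A5).

Suppose that $\nu$ has finite support. Then $\mathcal H$ lies in a fixed finite-dimensional space of real analytic functions. The subspaces defined by $H^{(j)}(\mu_\pm)=0$, $1\le j\le k$, decrease in $k$, and their intersection consists of constants. For some fixed $k$, therefore, $H(\mu_+)-H(\mu_-)$ is a linear combination of these derivatives. The proof of the lower bound in Theorem 3.1(iii) then gives $\sqrt nR_n\ge n^c$.

Suppose that the support is infinite, and fix $k>1/\gamma$. On the event of Lemma 5.1, let $\mu_\pm=a_\pm(\tilde\tau)$. A nontrivial linear combination of the functions $y^je^{y\theta(\mu_\pm)}$, $j<k$, has fewer than $2k$ real zeros. Hence the $2k$ functions

$$\partial_\mu^jp_{\mu_\pm}\big/(p_{\mu_-}+p_{\mu_+}),\qquad j<k,$$

have a nonsingular Gram matrix with respect to $(p_{\mu_-}+p_{\mu_+})d\nu$. They are bounded by a polynomial in $|y|$, and the matrix is continuous in $\mu_\pm$.

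By compactness, there is a linear combination $u$ of these functions, with bounded coefficients, such that $P(\mu)=E_\mu u(Y)$ satisfies $(P-e_\pm)^{(j)}(\mu_\pm)=0$ for $j<k$. Use $P$ in place of $P_{z(x)}$ in (2.4), and estimate it by $u(Y)$. With $h=n^{-1/(2k)}$, the bias is $O(h^k)$ and the standard deviation is $O(h^{-\beta}n^{-1/2})$. Thus $R_n^*=O(n^{-1/2+\beta/(2k)})$ for every large $k$. □

**PROOF OF THEOREM 3.3.** *Upper bound.* Run the first stage with a small fixed $\varepsilon$. Replace $K_l^\flat$ by the unbiased estimator of a polynomial within $c\varepsilon$ of $K_l$ on $[0,1]$. Such an estimator exists because $W$ is normal given $X$. Round each $\hat m_l$ to the nearest multiple of $\varepsilon/2$.

By Chebyshev's inequality, $\max_l|\hat m_l-m_l|\le\varepsilon$ with probability $1-O(1/n)$. On this event the conclusions of Lemma 5.1 hold, and $(\tilde\tau,a_-,a_+)$ ranges over a fixed finite set. The compact sets

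$$\begin{aligned}
\mathcal G_-&=\{(x,\mu):0\le x\le\tilde\tau+2\varepsilon,\ |\mu-a_-(x)|\le C\varepsilon\},\\
\mathcal G_+&=\{(x,\mu):\tilde\tau-2\varepsilon\le x\le1,\ |\mu-a_+(x)|\le C\varepsilon\}
\end{aligned}$$

are disjoint and contain the two branches of the graph of $m$. For each of the finitely many pairs, Weierstrass' theorem provides a polynomial $S(x,\mu)$ with values in $[0,1/16]$ on $\mathcal G_-$ and in $[15/16,1]$ on $\mathcal G_+$. Then

$$T=\sum_{j=k}^{2k-1}\binom{2k-1}{j}S^j(1-S)^{2k-1-j}$$

is within $4^{-k}$ of $e_\pm$ on $\mathcal G_\pm$. Its degree is at most $Ck$, and $|T|_1\le C^k$.

Given $X$, the variables $W$ and $Y$ are independent. Applying (2.1) to each shows that $T(X,m(X))$ has a conditionally unbiased estimator with second moment at most $k^{Ck}$, for $k\ge2$. Averaging it over the second half of the sample gives

$$R_n^*\le4^{-k}+k^{Ck}n^{-1/2}+C/n .$$

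Take $k=\lfloor c\log n/\log\log n\rfloor$ with $c$ small.

*Lower bounds.* Let $d=\lceil3\log n/\log\log n\rceil$ and $|\psi|\le1$. For normal or Poisson responses, (5.4) and the Cauchy–Schwarz inequality show that $T_\psi$ is entire in both arguments, with

$$|T_\psi(x,\mu)|\le\exp\{C(1+|x|^2+|\mu|^2)\}.$$

By Cauchy's estimates on the polydisc of radius $\sqrt d$, the coefficient of $x^i\mu^j$ is at most $C^dd^{-(i+j)/2}$. On $[0,1]\times M$, the terms with $i+j>d$ therefore sum to at most $C^dd^{-d/2}=o(1/n)$. For the pair in Lemma 5.7, the other terms have equal integrals in (5.3). The total variation distance is thus $o(1/n)$, and $R_n\ge C^{-d}$.

For Bernoulli responses, $T_\psi$ is affine in $\mu$ and obeys the same bound. It suffices to match $\int x^imf\,dx$ for $i\le d$. Compare $m_{0,0}$ with $m_{\delta,u}$, where $u$ is the projection in $L^2(f)$ of $(\mu_+-\mu_-)1_{[1/2,1/2+\delta)}$ onto the polynomials of degree at most $d$. The moments then agree.

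The inequalities of Nikolskii and Markov give $\sup|u|\le Cd\sqrt\delta$ and $\sup|u'|\le Cd^3\sqrt\delta$. Hence (A1) holds for $\delta=cd^{-6}$, and $R_n\ge cd^{-6}\ge(\log n)^{-6}$. □
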